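# Lower bounds for dynamic scaling in block-decomposition methods for conic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Monteiro, Ortiz and Svaiter showed that their inexact block-decomposition (BD) method for conic programming reaches residuals of size $\varepsilon$ in $O(\varepsilon^{-2})$ iterations when its two scaling factors $\theta$ and $\xi$ are constant. Their implementation changes both factors as it runs. We ask whether such changes can improve the bound, allowing the factors to be chosen with full knowledge of the solution.

Using conic programs with four variables, we prove an $\Omega(\varepsilon^{-2})$ lower bound in three cases: $\theta$ is constant and $\xi$ is arbitrary; both factors vary slowly on average; or both are arbitrary and the residuals obey a bound fixed in advance. The last case uses a constraint operator of large norm and covers the implemented rule. Some restriction is needed for these instances: with the non-adaptive stepsize, abrupt changes of both factors solve them to any accuracy in eight iterations. For the boundary point method, i.e., ADMM applied to the dual problem, no restriction is needed. There a constant penalty is exactly minimax optimal, among all penalty sequences, for the product of the primal and dual residuals.

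## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, $\mathcal A:\mathcal X\to\mathcal Y$ a surjective linear map, and $K\subseteq\mathcal X$ a closed convex cone with dual cone $K^*$. We consider the pair

$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle:\mathcal A^*y+z=c,\ z\in K^*\}.\tag{1}$$

A solution is a feasible triple $(z^*,y^*,x^*)$ with $\langle x^*,z^*\rangle=0$. We call an instance with a given initial point *normalized* if some solution has each of its three components within distance one of the corresponding initial component.

In [14], an inexact BD method for (1) is built on the hybrid proximal extragradient (HPE) method of [16]. Theorem 3.2 of [14] bounds the best of its first $k$ residuals by $O(1/\sqrt k)$, uniformly in $\mathcal A$, for constant scaling factors $\theta$ and $\xi$. The implementation adjusts both factors to balance three residuals, and the design of better adjustment schemes is left there for further study. This paper gives limits on what such schemes can achieve.

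Several lower bounds are known for constant parameters. In [6], the exact worst-case residual of the proximal point method is determined. Lower bounds with exponent $1/2$ for Douglas–Rachford splitting and for the primal-dual hybrid gradient method appear in [4] and [12]. In [2], it is shown that averaging does not give the alternating direction method of multipliers (ADMM) an $O(1/k)$ residual bound. Proposition 21 of [5] treats the extragradient method with varying stepsizes. However, the primal and dual stepsizes there are equal, and they are fixed before the instance is chosen.

These results do not apply to dynamic scaling, which changes the metric in response to the iterates. Work on varying penalties, such as [7, 11], gives conditions for convergence. There is also reason to hope for acceleration. The rate $O(1/k)$ is attainable by anchoring [9], and stepsize schedules alone accelerate gradient descent [1] and make gradient descent-ascent converge [15].

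We construct a family of normalized instances with four variables and two constraints. We show that the BD method needs $\Omega(\varepsilon^{-2})$ iterations on this family under each of the following conditions:

**C.1)** $\theta_k$ is any constant and $\xi_k$ is arbitrary;

**C.2)** the variation of $\ln\theta_k$ and $\ln\xi_k$ over any $n$ consecutive iterations is at most $1+\eta n$, where $\eta>0$ depends only on the tolerances of the method;

**C.3)** both factors are arbitrary, and the residuals never exceed a number given before the instance is chosen.

The instances for C.1 and C.2 have $1\le\|\mathcal A\|\le2$, while those for C.3 have very large $\|\mathcal A\|$. The factors may depend on the instance, its solution and $\varepsilon$. We also show that, with the non-adaptive stepsize, two unrestricted factors solve these instances to any accuracy in eight iterations. Thus the second factor of [14] can do something that no choice of $\xi_k$ alone can. Finally, we find the exact minimax residual product of the boundary point method [13] over all penalty sequences. To our knowledge, these are the first lower bounds of order $1/\sqrt k$ that allow an instance-dependent, time-varying primal-dual scaling.

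The construction starts from the familiar example of two lines at a small angle, used for instance in [4]. That example alone is not enough, because scaling can shrink a single slowly rotating error at once. We use two copies whose errors are out of phase. The area spanned by the primal and dual errors then decays at a rate that does not depend on $\xi_k$, and it bounds the product of the residuals from below. Volume arguments have been used for other purposes in game dynamics [3].

Section 2 states the method and Section 3 analyzes the instances. Section 4 gives the lower bounds, with one proof deferred to Appendix A. Section 5 gives the eight-iteration schedule, Section 6 treats the boundary point method, and Section 7 discusses what remains open.

### 1.1 Notation

The projection onto a closed convex set $C$ is $\Pi_C$. The rows of a $2\times2$ matrix $Z$ are $Z_1$ and $Z_2$, and its Frobenius and spectral norms are $\|Z\|$ and $\|Z\|_{\rm op}$. We write $e_1=(1,0)$ and $e_2=(0,1)$. For row vectors $X,W\in\mathbb R^2$, the determinant with these rows is $X\wedge W$, so that $|X\wedge W|\le\|X\|\|W\|$.

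## 2 A dynamically scaled BD method

This section restates Algorithm 1 of [14], with the conjugate gradient (CG) solver of its Subsection 4.1 and with factors that may change at every iteration. For $\psi=(z,y,x)$, let

$$\|\psi\|_k^2:=\theta_k^{-1}\|z\|^2+\|y\|^2+\xi_k^{-1}\|x\|^2 .$$

**Algorithm 1: Dynamically scaled BD method for (1)**

**0)** Take $\psi^0=(z^0,y^0,x^0)$ and $0\le\sigma_w<\sigma<1$. Set $\nu:=\sqrt{\sigma^2-\sigma_w^2}$ and $k=1$.

**1)** Choose $\theta_k,\xi_k>0$ and set
$$\tilde\lambda_k=\frac{\nu}{\sqrt{\theta_k\xi_k}},\quad \alpha_k=\tilde\lambda_k\theta_k,\quad \beta_k=\tilde\lambda_k\xi_k,\quad \tilde z^k=\Pi_{K^*}(z^{k-1}-\alpha_kx^{k-1}).$$

**2)** Run CG from $\Delta=0$ on
$$(I+\nu^2\theta_k^{-1}\mathcal A\mathcal A^*)\Delta=\tilde\lambda_k\big[b-\mathcal Ax^{k-1}-\beta_k\mathcal A(\mathcal A^*y^{k-1}+\tilde z^k-c)\big]$$
until the residual has norm at most $\sigma_w\|\Delta\|$. Set $\tilde y^k=y^{k-1}+\Delta$, $\ \tilde x^k=x^{k-1}+\beta_k(\mathcal A^*\tilde y^k+\tilde z^k-c)$ and $\tilde\psi^k=(\tilde z^k,\tilde y^k,\tilde x^k)$.

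**3)** Set
$$r_z^k=\tilde x^k-x^{k-1}+\frac{z^{k-1}-\tilde z^k}{\alpha_k},\quad r_y^k=\mathcal A\tilde x^k-b,\quad r_x^k=c-\mathcal A^*\tilde y^k-\tilde z^k,$$
and $v^k=(\theta_kr_z^k,r_y^k,\xi_kr_x^k)$. Choose $\lambda_k\ge\tilde\lambda_k$ such that
$$\|\lambda_kv^k+\tilde\psi^k-\psi^{k-1}\|_k\le\sigma\|\tilde\psi^k-\psi^{k-1}\|_k .\tag{2}$$

**4)** Set $\psi^k=\psi^{k-1}-\lambda_kv^k$, increase $k$, and return to step 1.

The non-adaptive stepsize $\lambda_k=\tilde\lambda_k$ always satisfies (2) [14, Proposition 2.2], and we use it if $v^k=0$. The adaptive stepsize of [14] is the largest one satisfying (2). Our lower bounds hold for every admissible choice.

Note that $\alpha_k\beta_k=\nu^2$. Define

$$q_k:=\lambda_k/\tilde\lambda_k-1,\qquad p_k:=\big(\|r_z^k\|^2+\|r_y^k\|^2\big)^{1/2},\qquad d_k:=\|r_x^k\| .$$

We call $p_k$ and $d_k$ the primal and dual residuals. For $\theta_k=\xi_k=1$ and a normalized instance, [14, Theorem 3.2] gives

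$$\min_{i\le k}\,(p_i^2+d_i^2)\le\frac{3(1+\sigma)}{(1-\sigma)\nu^2k}.\tag{3}$$

## 3 A family of conic programs with four variables

We first reduce Algorithm 1 on our instances to a linear recursion. We then split the recursion into a slow mode and a fast mode.

### 3.1 The instances

Let $0<a\le1/2$ and $s\ge1$. The instance $\mathrm{CP}(a,s)$ has $\mathcal X=\mathbb R^{2\times2}$, $\mathcal Y=\mathbb R^{1\times2}$, initial point $\psi^0=0$, and

$$K=\{x:x_2=0\},\qquad \mathcal Ax=s(ax_1+x_2),\qquad b=sae_1,\qquad c=\begin{pmatrix}ae_2\\0\end{pmatrix}.$$

Here $K^*=\{z:z_1=0\}$. The unique solution is

$$x^*=\begin{pmatrix}e_1\\0\end{pmatrix},\qquad y^*=e_2/s,\qquad z^*=\begin{pmatrix}0\\-e_2\end{pmatrix},$$

so the instance is normalized. The two columns are the two copies mentioned in the introduction. Define

$$P=\operatorname{diag}(0,1),\qquad D=I-\nu^2P,\qquad H(\theta)=P+\frac{s^2}{\theta}\begin{pmatrix}a^2&a\\a&1\end{pmatrix},$$

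$$\bar x^k=x^k-x^*,\qquad w^k=\mathcal A^*y^k+Pz^k-c,\qquad \hat x^k=\tilde x^k-x^*,\qquad \hat w^k=-Dr_x^k .$$

**Proposition 3.1.** *Every run of Algorithm 1 on $\mathrm{CP}(a,s)$ satisfies*

$$D(\hat x^k-\bar x^{k-1})=\beta_k\hat w^k,\qquad \hat w^k-w^{k-1}=-\alpha_kH(\theta_k)\hat x^k,\tag{4}$$

$$(\bar x^k,w^k)=(1+q_k)(\hat x^k,\hat w^k)-q_k(\bar x^{k-1},w^{k-1}),\tag{5}$$

$$0\le q_k\le3,\qquad p_k\ge\tfrac23a\|\hat x^k\|.\tag{6}$$

*Proof.* Since $\mathcal A\mathcal A^*$ is a multiple of the identity, the first CG iterate is exact. The starting point $\Delta=0$ passes the test only if it is exact too. Hence $\tilde y^k-y^{k-1}=-\tilde\lambda_kr_y^k=-(\alpha_k/\theta_k)\mathcal A\hat x^k$.

The first identity in (4) follows from $\tilde x^k-x^{k-1}=-\beta_kr_x^k$. Since $\tilde z^k=Pz^{k-1}-\alpha_kP\bar x^{k-1}$, we have

$$-r_x^k=w^{k-1}-\alpha_kH(\theta_k)\hat x^k+\alpha_kP(\tilde x^k-x^{k-1}).$$

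The last term equals $-\nu^2Pr_x^k$, which gives the second identity. Also $Pr_z^k=P\hat x^k$, so step 4 gives (5).

The two vectors $\tilde\psi^k-\psi^{k-1}$ and $-\tilde\lambda_kv^k$ differ by $(\alpha_k(\tilde x^k-x^{k-1}),0,0)$, whose $k$-norm is at most $\nu\tilde\lambda_k\|v^k\|_k$. By (2),

$$\lambda_k\|v^k\|_k\le2\|\tilde\psi^k-\psi^{k-1}\|_k\le4\tilde\lambda_k\|v^k\|_k,$$

and so $q_k\le3$. Finally, $p_k^2\ge\|a\hat x_1^k+\hat x_2^k\|^2+\|\hat x_2^k\|^2$. The matrix $\left(\begin{smallmatrix}a&1\\0&1\end{smallmatrix}\right)$ has determinant $a$ and norm at most $3/2$, so its smallest singular value is at least $2a/3$. ∎

### 3.2 The slow and fast modes

In this subsection $s=1$. With $\ell=(1-\nu^2)^{-1/2}$,

$$D^{-1/2}H(\theta)D^{-1/2}=\frac1\theta\begin{pmatrix}a^2&a\ell\\a\ell&\ell^2(1+\theta)\end{pmatrix}.$$

This matrix has eigenvalues $h^-<h^+$ and unit row eigenvectors $u^-=(\cos\delta,-\sin\delta)$ and $u^+=(\sin\delta,\cos\delta)$, where

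$$\tan2\delta(\theta)=\frac{2a\ell}{\ell^2(1+\theta)-a^2}.\tag{7}$$

The angle $\delta(\theta)$ is positive and strictly decreasing, with $\tan\delta(0)=a/\ell\le a$. The determinant is $a^2\ell^2/\theta$, and $h^+$ lies between the last diagonal entry and the trace. Therefore

$$\ell^2\frac{1+\theta}\theta\le h^+\le\frac54\ell^2\frac{1+\theta}\theta,\qquad \frac45\frac{a^2}{1+\theta}\le h^-\le\frac{a^2}{1+\theta}.\tag{8}$$

A subscript $k$ on these quantities means evaluation at $\theta_k$. The slow and fast modes at the start of iteration $k$ are the $2\times2$ matrices

$$S_k=\begin{pmatrix}u_k^-D^{1/2}\bar x^{k-1}\\u_k^-D^{-1/2}w^{k-1}\end{pmatrix},\qquad F_k=\begin{pmatrix}u_k^+D^{1/2}\bar x^{k-1}\\u_k^+D^{-1/2}w^{k-1}\end{pmatrix}.$$

Initially,

$$S_1=-\cos\delta_1\operatorname{diag}(1,a),\qquad F_1=\tan\delta_1\,S_1,\qquad \det S_1\ge4a/5.\tag{9}$$

Let $\tau_k=\delta_{k+1}-\delta_k$ and

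$$T(\beta,h)=\frac1{1+\nu^2h}\begin{pmatrix}1&\beta\\-\nu^2h/\beta&1\end{pmatrix},\qquad T_k^\pm=T(\beta_k,h_k^\pm),$$

$$M_k^\pm=(1+q_k)T_k^\pm-q_kI,\qquad g_k^\pm=\frac{\nu^2h_k^\pm}{1+\nu^2h_k^\pm}.$$

**Proposition 3.2.** *Every run on $\mathrm{CP}(a,1)$ satisfies*

$$\begin{aligned}S_{k+1}&=\cos\tau_k\,M_k^-S_k-\sin\tau_k\,M_k^+F_k,\\ F_{k+1}&=\sin\tau_k\,M_k^-S_k+\cos\tau_k\,M_k^+F_k,\end{aligned}\tag{10}$$

$$\det M_k^\pm=1-g_k^\pm(1-q_k^2),\qquad \det M_k^-\ge\frac1{1+a^2},\qquad p_kd_k\ge\frac{2a\,|\det S_k|}{3(1+a^2)}.\tag{11}$$

*Proof.* Multiply (4) on the left by $u_k^\pm D^{-1/2}$ and solve. This shows that the modes of $(\hat x^k,\hat w^k)$ are $T_k^-S_k$ and $T_k^+F_k$. Then (5) and a change of eigenbasis give (10).

The determinant formula follows from $\operatorname{tr}T_k^\pm=2\det T_k^\pm=2(1-g_k^\pm)$. By (8), $\det M_k^-\ge\det T_k^-\ge(1+a^2)^{-1}$.

The rows of $T_k^-S_k$ are $u_k^-D^{1/2}\hat x^k$ and $-u_k^-D^{1/2}r_x^k$. Hence $|\det(T_k^-S_k)|\le\|\hat x^k\|d_k$, and (6) gives the last inequality. ∎

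## 4 Lower bounds for the BD method

The three subsections below treat C.1, C.2 and C.3. Each shows that $p_kd_k\ge a^2/8$ for a number of iterations proportional to $a^{-2}$. With $a=3\varepsilon$, at least one residual therefore exceeds $\varepsilon$ for $\Omega(\varepsilon^{-2})$ iterations. This matches (3).

### 4.1 One dynamic factor

**Theorem 4.1.** *Every run on $\mathrm{CP}(a,1)$ in which $\theta_k$ is constant satisfies $p_kd_k\ge a^2/8$ for all $k\le a^{-2}$.*

*Proof.* Here $\tau_k=0$, so $S_{k+1}=M_k^-S_k$. By (9) and (11),

$$p_kd_k\ge\tfrac8{15}a^2(1+a^2)^{-k}\ge\frac{8a^2}{15e}>\frac{a^2}8.\qquad∎$$

Thus $\xi_k$ can trade one residual for the other, but it cannot make both small.

### 4.2 Two slowly varying factors

A change of $\theta_k$ mixes the two modes, so area can leak from the slow mode into the fast one. The next result bounds this leak. Let

$$m_k:=|\ln(\theta_{k+1}/\theta_k)|+|\ln(\xi_{k+1}/\xi_k)| .$$

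**Theorem 4.2.** *There is $\eta\in(0,1/4]$, depending only on $\sigma$ and $\sigma_w$, with the following property. If $a^2\le\eta$, then every run on $\mathrm{CP}(a,1)$ with*

$$\sum_{i=j}^{k-1}m_i\le1+\eta(k-j)\qquad\text{for all }1\le j<k\tag{12}$$

*satisfies $p_kd_k\ge a^2/8$ for all $k\le\eta a^{-2}$.*

The proof is in Appendix A. Three comments are in order. First, (12) is of the average dwell-time type of [8]. It allows any initial factors, infinite total variation and exponential drift.

Second, the rule of [14] multiplies or divides one factor by $0.81$ at most once every $\bar k$ iterations. It satisfies (12) when $\bar k$ is large enough. We have not evaluated $\eta$, so we do not claim this for the implemented value $\bar k=10$. That value is covered by Corollary 4.4.

Third, Theorems 4.1 and 4.2 also bound the total work. If $\|\mathcal A\|\le2$ and $\sigma_w>0$, the choice $\theta_k=\xi_k=1$ needs $O(1)$ CG iterations per outer iteration [14, Proposition A.1]. On such instances, no scheme obeying C.1 or C.2 improves the worst-case order of the combined inner and outer iteration count.

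### 4.3 Arbitrary factors with bounded residuals

**Theorem 4.3.** *Let $B\ge1$, $s\ge200\cdot3^{1/a^2}a^{-4}B^2$ and $k\le a^{-2}$. Every run on $\mathrm{CP}(a,s)$ with $p_i,d_i\le B$ for all $i\le k$ satisfies $p_kd_k\ge a^2/8$.*

*Proof.* Let $u=(1,-a)$ and define the row vectors

$$X_i=uD\bar x^i,\quad W_i=uw^i,\quad \hat X_i=uD\hat x^i,\quad \hat W_i=u\hat w^i,\quad f_i=r_y^i/(as).$$

Let $h=a^2/(1+a^2(1-\nu^2))\le a^2$. For every $\theta$, direct substitution gives $uH(\theta)\hat x^i=-a\hat x_2^i=h(\hat X_i-f_i)$. By (4) and (5), the pair

$$X(t)=\hat X_i+t\beta_i\hat W_i,\qquad W(t)=\hat W_i-t\alpha_ih(\hat X_i-f_i)$$

equals $(X_{i-1},W_{i-1})$ at $t=-1$ and $(X_i,W_i)$ at $t=q_i$. Expanding the determinant gives

$$X(t)\wedge W(t)=(1+t^2\nu^2h)\,\hat X_i\wedge\hat W_i+\big[(1+t^2\nu^2h)\hat W_i-W(t)\big]\wedge f_i .\tag{13}$$

Since $\|uD\|^2\le5/4$, we have $\|\hat W_i\|\le2B$. From $\|W_0\|=a$ and $\|W_i\|\le8B+3\|W_{i-1}\|$, we get $\|W_i\|\le(5\cdot3^i-4)B$. At both values of $t$, the last term in (13) is therefore at most

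$$\epsilon:=9\cdot3^kB^2/(as)$$

in absolute value. The assumption on $s$ gives $2k\epsilon\le a/10$.

Write $J_i=X_i\wedge W_i$ and $\hat J_i=\hat X_i\wedge\hat W_i$, so that $J_0=a$. If $J_{i-1}\ge\epsilon$, then (13) gives

$$\hat J_i\ge\frac{J_{i-1}-\epsilon}{1+a^2},\qquad J_i\ge\hat J_i-\epsilon.$$

By induction, for $i\le k$ both $J_i$ and $\hat J_i$ are at least

$$a(1+a^2)^{-i}-2i\epsilon\ge a/e-a/10>a/4 .$$

On the other hand, $\hat J_k\le\frac54\|\hat x^k\|d_k\le\frac{15}{8a}p_kd_k$ by (6). ∎

Consequently, no rule whose residuals at each iteration are bounded uniformly over normalized instances can improve the order of (3). The next result gives a simple sufficient condition for this boundedness, and transfers the example to the standard form used in the code of [14].

**Corollary 4.4.** *Let $N\ge4$ and $\Gamma\ge1$. There is a normalized linear program with two free variables, two nonnegative variables and two equality constraints on which every run with $\theta_k,\xi_k\in[1/\Gamma,\Gamma]$ for $k\le N$ satisfies*

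$$p_kd_k\ge\frac1{8N}\qquad\text{for all }k\le N .$$

*Proof.* Take $a=N^{-1/2}$ and $L\ge2$. Modify $\mathrm{CP}(a,s)$ by setting $K=\{x:x_2\ge0\}$ and adding $(L,L)$ to the second rows of $c$ and $z^0$. The solution $z^*$ is shifted by the same vector, so the instance remains normalized.

The basic HPE estimate [16], applied in the metric of iteration $k$, is

$$\|\psi^k-\psi^*\|_k^2+(1-\sigma^2)\|\tilde\psi^k-\psi^{k-1}\|_k^2\le\|\psi^{k-1}-\psi^*\|_k^2 .$$

Each $\|\cdot\|_k$ is within a factor $\sqrt\Gamma$ of the unscaled norm. Moreover, $\tilde\lambda_k\ge\nu/\Gamma$ and $\tilde\lambda_k\|v^k\|_k\le2\|\tilde\psi^k-\psi^{k-1}\|_k$. Hence $p_k,d_k\le B$ for $k\le N$, where $B\ge1$ depends only on $N$, $\Gamma$, $\sigma$ and $\sigma_w$. Choose $s$ as in Theorem 4.3 and $L>1+(1+1/a)B$.

The rows of $r_x^k$ satisfy

$$(r_x^k)_2-(r_x^k)_1/a=(L,L)-e_2-\tilde z_2^k .$$

Both entries of $\tilde z^k_2$ are therefore positive for $k\le N$, so the sign constraints in step 1 are inactive. The run is thus a translate of a run on $\mathrm{CP}(a,s)$ with the same residuals, and Theorem 4.3 applies. ∎

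The initialization in [14] doubles or halves each factor at most 20 times. Hence the implemented scaling rule satisfies the assumption with $\Gamma=2^{20}(0.81)^{-N}$.

## 5 Abrupt changes of both factors

This section shows that the instances above become easy when all restrictions on the factors are removed. We begin with a single vector.

**Lemma 5.1.** *Let $h>0$. Any column vector in $\mathbb R^2$ can be made arbitrarily small by applying two or three matrices $T(\beta,h)$ with suitable $\beta>0$. Two suffice if one of its entries is zero.*

*Proof.* Let $\mu=\nu^2h$. Using $\beta$ and then $\mu\beta$ maps $(0,w)^T$ to $(\beta w/(1+\mu),0)^T$, which tends to zero as $\beta\to0$. Using $\beta$ and then $\beta/\mu$ maps $(x,0)^T$ to $(0,-\mu x/(\beta(1+\mu)))^T$, which tends to zero as $\beta\to\infty$. If $xw\ne0$, one of $\beta=-x/w$ and $\beta=\mu x/w$ is positive, and one step with that value makes an entry of $(x,w)^T$ zero. ∎

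**Theorem 5.2.** *For every $a\in(0,1/2]$, $s\ge1$ and $\varepsilon>0$, there is a run on $\mathrm{CP}(a,s)$ with $\lambda_k=\tilde\lambda_k$ such that $\|\psi^k-\psi^*\|\le\varepsilon$ for some $k\le8$. In this run $\theta_k$ changes only once.*

*Proof.* Replacing $(\theta_k,\xi_k,y^k)$ by $(\theta_k/s^2,\xi_k/s^2,sy^k)$ reduces the claim to $s=1$. Here $M_k^\pm=T_k^\pm$, and $\beta_k>0$ can be chosen freely through $\xi_k$. The plan is to make the slow mode singular and then apply Lemma 5.1.

For $k\le5$, take $\theta_k=1$ and $(\beta_1,\dots,\beta_5)=(1/r,1,t,1,1/r)$ with $r,t>0$. For $k\ge6$, take $\theta_k=\theta$. We work in the limit $\theta\to0$ with the $\beta_k$ fixed. In this limit, $\delta(\theta)\to\delta(0)>\delta(1)$, the eigenvalue $h^-$ tends to a positive number, and

$$T(\beta,h^+)\to-\beta^{-1}E,\qquad E:=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

Let $\mu_\pm=\nu^2h^\pm(1)$ and define

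$$Q_\pm(\beta)=\begin{pmatrix}1&\beta\\-\mu_\pm/\beta&1\end{pmatrix},\quad \Psi_\pm=Q_\pm(1)Q_\pm(t)Q_\pm(1),\quad \Phi_\pm=Q_\pm(1/r)\Psi_\pm Q_\pm(1/r).$$

By (9) and (10), $S_6=(\kappa_-\Phi_-+\kappa_+\Phi_+)\operatorname{diag}(1,a)$, where the constants $\kappa_\pm$ are nonzero and independent of $r$ and $t$. Since $\det\Phi_\pm=(1+\mu_\pm)^5$, we have

$$\det S_6=\text{constant}+a\kappa_-\kappa_+\operatorname{tr}\big(\operatorname{adj}(\Phi_-)\Phi_+\big).$$

At $\beta=1/r$, both $\operatorname{adj}(Q_-)Q_+$ and $Q_+\operatorname{adj}(Q_-)$ equal $r(\mu_--\mu_+)E$ plus a diagonal matrix independent of $r$. The upper right entry of $\Psi_\pm$ is $2+t-\mu_\pm/t$. By cyclicity, the trace is therefore a quadratic polynomial in $r$ whose coefficient of $r^2$ is

$$-(\mu_+-\mu_-)^2\,(2+t-\mu_-/t)\,(2+t-\mu_+/t).$$

This coefficient is positive when $\mu_-<t(2+t)<\mu_+$ and negative for large $t$. Thus $\det S_6$ takes both signs on the connected set $\{r,t>0\}$, and we can choose $r$ and $t$ so that $\det S_6=0$.

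The columns of $S_6$ are now multiples of one vector. By Lemma 5.1, two or three more iterations make the slow mode arbitrarily small. They also annihilate the fast mode, since $E^2=0$. By continuity, $(\bar x^k,w^k)$ can be made arbitrarily small with some $\theta>0$ and $k\le8$.

Finally, $w^k$ determines $y^k-y^*$ and $z_2^k-z_2^*$ linearly, and step 4 gives $z_1^k=-\nu^2w_1^k$. Hence $\psi^k-\psi^*$ is arbitrarily small too. ∎

One further iteration with $\theta=\xi=1$ has residuals $O(\varepsilon)$. By Theorem 4.1, the same instance $\mathrm{CP}(a,1)$ needs more than $a^{-2}$ iterations to reach residuals $a/3$ if $\theta$ is never changed.

## 6 An exact result for the boundary point method

Let $\mathcal M=\{x:\mathcal Ax=b\}$. The boundary point method [13] with penalties $\rho_k>0$, started at $x^0=z^0=0$, can be written as

$$x_{\mathcal M}^k=\Pi_{\mathcal M}\big(x^{k-1}+\rho_k(z^{k-1}-c)\big),\quad x^k=\Pi_K(x_{\mathcal M}^k-\rho_kz^{k-1}),\quad z^k=z^{k-1}+\frac{x^k-x_{\mathcal M}^k}{\rho_k}.$$

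Its iterates satisfy $x^k\in K$, $z^k\in K^*$ and $\langle x^k,z^k\rangle=0$. The first projection defines $y^k$ through $x^k_{\mathcal M}=x^{k-1}+\rho_k(\mathcal A^*y^k+z^{k-1}-c)$. In this section the residuals are

$$p_k=\|x^k-x_{\mathcal M}^k\|=\rho_k\|z^k-z^{k-1}\|,\qquad d_k=\|\mathcal A^*y^k+z^k-c\|=\frac{\|x^k-x^{k-1}\|}{\rho_k} .$$

We use the following theorem of Gu and Yang [6]. The iterates of a firmly nonexpansive map with a fixed point $\omega^*$ satisfy

$$\|\omega^N-\omega^{N-1}\|^2\le\chi_N\|\omega^0-\omega^*\|^2,\qquad \chi_N:=\frac1N\Big(1-\frac1N\Big)^{N-1}.\tag{14}$$

**Theorem 6.1.** *Let $N\ge5$.*

*a) With $\rho_k\equiv1$, every normalized instance satisfies $p_Nd_N\le(p_N^2+d_N^2)/2\le\chi_N$.*

*b) On $\mathrm{CP}((N-1)^{-1/2},1)$, every sequence of positive penalties gives $p_kd_k\ge\chi_N$ for all $k\le N$.*

*Proof.* For a), let $\omega^k=x^k-z^k$. Then $x^k=\Pi_K(\omega^k)$ and

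$$\omega^k=\omega^{k-1}+\Pi_{\mathcal M}(2x^{k-1}-\omega^{k-1}-c)-x^{k-1}.$$

This is a Douglas–Rachford iteration, whose map is firmly nonexpansive [10]. It has the fixed point $x^*-z^*$, of squared norm at most 2. Complementarity gives $\langle x^N-x^{N-1},z^N-z^{N-1}\rangle\le0$. Hence $p_N^2+d_N^2\le\|\omega^N-\omega^{N-1}\|^2$, and (14) applies.

For b), let $a=(N-1)^{-1/2}$, $X_k=x_1^k-e_1$ and $W_k=-a(z_2^k+e_2)$. The projection onto $\ker\mathcal A$ is left multiplication by $(1,-a)^T(1,-a)/(1+a^2)$. Substituting it in the method gives

$$X_k=\frac{X_{k-1}+\rho_kW_{k-1}}{1+a^2},\qquad W_k=\frac{W_{k-1}-a^2X_{k-1}/\rho_k}{1+a^2},\tag{15}$$

with $p_k=a\|X_k\|$ and $d_k=\|W_k\|$. The map (15) has determinant $(1+a^2)^{-1}$ for every $\rho_k$, and $X_0\wedge W_0=a$. Thus

$$p_kd_k\ge a^2(1+a^2)^{-k}\ge a^2(1+a^2)^{-N}=\chi_N.\qquad∎$$

Part a) is a direct consequence of [6]. The new statement is b), which shows that varying the penalty cannot improve even the constant. By Lemma 5.1, either column of (15) alone can be solved to any accuracy in two iterations. The difficulty comes entirely from the two columns sharing one penalty.

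## 7 Concluding remarks

Under each of C.1–C.3, dynamic scaling and adaptive stepsizes leave the worst-case order of the pointwise bound in [14] unchanged. This is consistent with the practical gains reported there, since Lemma 5.1 shows that scaling can be very effective against a single slowly decaying error.

Our bounds concern the absolute residuals of the iterates themselves. They do not apply to averaged or anchored iterates, or to scalings that treat individual coordinates differently.

One case is not settled. Theorem 5.2 uses a schedule tailored to one instance, together with the non-adaptive stepsize. We do not know whether abrupt changes of both factors can give a best-iterate bound $o(1/\sqrt k)$ on all normalized instances. By Theorem 4.3, a rule that does so cannot have intermediate residuals bounded uniformly over those instances.

## A Proof of Theorem 4.2

The adaptive stepsize can have $q_k>1$, in which case the fast mode expands. Steps 1 and 2 show that (2) nevertheless forces it to contract on average. Steps 3 and 4 then use the classical graph-transform argument to bound the loss of area. Throughout, $C$ denotes positive constants depending only on $\sigma$ and $\sigma_w$, and $\eta$ is taken small in terms of them. Note that $m_k\le2$ by (12).

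**Rescaling.** Let $\varrho_k=\sqrt{\xi_k/\theta_k}=\beta_k/\nu=\nu/\alpha_k$. Multiply the second rows of $S_k$ and $F_k$ by $\varrho_k$, keeping the same names. Then $T_k^\pm$ becomes $T(\nu,h_k^\pm)$, and both right-hand sides of (10) acquire the left factor $L_k=\operatorname{diag}(1,\varrho_{k+1}/\varrho_k)$. Define

$$\|Z\|_{k,+}^2=\|Z_1\|^2+\frac{\|Z_2\|^2}{h_k^+},\qquad \|Z\|_{k,-}^2=g_k^-\Big(\|Z_1\|^2+\frac{\|Z_2\|^2}{h_k^-}\Big).$$

Conjugation by $\operatorname{diag}(1,h^{-1/2})$ turns $T(\nu,h)$ into multiplication by the complex number $1/(1+\mathrm i\nu\sqrt h)$. Hence

$$\|M_k^\pm Z\|_{k,\pm}^2=\big(1-g_k^\pm(1-q_k^2)\big)\|Z\|_{k,\pm}^2,\qquad \|T_k^\pm Z-Z\|_{k,\pm}^2=g_k^\pm\|Z\|_{k,\pm}^2.\tag{16}$$

By (8), we have $g_k^-\le a^2$, $\ \nu^2\le g_k^+\le1$, and

$$\|Z\|_{k,+}^2\le\|Z\|^2\le h_k^+\|Z\|_{k,+}^2,\qquad C^{-1}h_k^-\|Z\|^2\le\|Z\|_{k,-}^2\le\|Z\|^2.\tag{17}$$

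Since $e^{-m_k}H(\theta_k)\preceq H(\theta_{k+1})\preceq e^{m_k}H(\theta_k)$, each eigenvalue changes by a factor of at most $e^{m_k}$. Thus $|g_{k+1}^+-g_k^+|\le m_k$ and

$$e^{-Cm_k}\|Z\|_{k,\pm}\le\|L_kZ\|_{k+1,\pm}\le e^{Cm_k}\|Z\|_{k,\pm}.\tag{18}$$

From (7), $\tan\delta\le2a/(1+\theta)$ and $|d\delta/d\ln\theta|\le2a\theta/(1+\theta)^2$. Together with (8) and $0<\tan\delta\le a$, these give

$$\tan^2\delta_1\le Ch_1^-,\quad |\tan\tau_k|\le a,\quad |\tau_k|\le Cm_k\sqrt{h_k^-},\quad |\tau_k|\sqrt{h_k^+}\le Cm_ka.\tag{19}$$

**Step 1: a consequence of (2).** Put

$$R_k=\varrho_k^2\|\tilde z^k-z^{k-1}\|^2=\varrho_k^2\|z_1^{k-1}\|^2+\nu^2\|x_2^{k-1}\|^2,\qquad R_k'=\varrho_k^2\|z_1^k\|^2+\nu^2\|x_2^k\|^2,$$

$$U_k=\|S_k\|_{k,-}^2,\qquad V_k=R_k+\|F_k\|_{k,+}^2,\qquad V_k'=R_k'+\|M_k^+F_k\|_{k,+}^2 .$$

We claim that, with $\gamma=(1-\sigma^2)\nu^2/3$,

$$V_k'\le(1-\gamma)V_k+(1-q_k^2-\gamma)U_k.\tag{20}$$

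Let $Y=\|\tilde x^k-x^{k-1}\|^2+\xi_k\|\tilde y^k-y^{k-1}\|^2$ and $\Sigma=U_k+g_k^+\|F_k\|_{k,+}^2$. By (4) and the second identity in (16),

$$\begin{aligned}\Sigma&=\|D^{1/2}(\tilde x^k-x^{k-1})\|^2+\nu^2\langle\hat x^k,H(\theta_k)\hat x^k\rangle\\&=Y+\nu^2\big(\|\tilde x_2^k\|^2-\|\tilde x_2^k-x_2^{k-1}\|^2\big).\end{aligned}$$

In particular, $\Sigma\le2(R_k+Y)$. Next, $\tilde z_1^k=0$, and

$$\tilde z_2^k-z_2^k=\alpha_k\big((1+q_k)\tilde x_2^k-x_2^{k-1}\big),\qquad x_2^k=(1+q_k)\tilde x_2^k-q_kx_2^{k-1}.$$

Expanding the squares gives $\varrho_k^2\|\tilde z^k-z^k\|^2=R_k'+(1-q_k^2)(Y-\Sigma)$. Inequality (2), squared and multiplied by $\xi_k$, reads

$$\varrho_k^2\|\tilde z^k-z^k\|^2+q_k^2Y\le\sigma^2(R_k+Y).$$

Therefore

$$R_k'\le R_k-(1-\sigma^2)(R_k+Y)+(1-q_k^2)\Sigma .$$

Add the first identity in (16) for $F_k$, and use $3(R_k+Y)\ge R_k+\Sigma\ge\nu^2(U_k+V_k)$. This proves (20).

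**Step 2: average contraction.** Let $t_k=1+V_k/U_k$. Since $R_1=0$, relations (9), (17) and (19) give $t_1\le C$.

Suppose that $U_k>0$ and $t_k\le1/a$. By (20), $V_k'\le t_kU_k$. Applying (16)–(19) to (10) gives, for small $a$,

$$\sqrt{U_{k+1}}\ge e^{-Cm_k}\Big(\sqrt{1-a^2}\cos\tau_k-Cm_ka\sqrt{t_k}\Big)\sqrt{U_k}\ge e^{-C(m_k+a^2)}\sqrt{U_k},$$

$$V_{k+1}\le e^{Cm_k}(V_k'+Cm_kU_k).$$

Hence $U_{k+1}>0$ and, by (20),

$$t_{k+1}\le e^{C(m_k+a^2)}\Big(1+\frac{V_k'}{U_k}\Big)\le e^{C(m_k+a^2)}\big[(1-\gamma)t_k+1-q_k^2\big].\tag{21}$$

By (12) and $a^2\le\eta$, a product of $n$ consecutive factors $e^{C(m_i+a^2)}(1-\gamma)$ is at most $Ce^{-\gamma n/2}$ when $\eta$ is small. Unrolling (21) gives $t_{k+1}\le C$, with a constant independent of $k$ and $a$. This is at most $1/a$ for small $\eta$, so by induction $1\le t_k\le C$ for all $k$.

Now (21) implies

$$1-q_k^2\ge\gamma+t_{k+1}-t_k-C(m_k+a^2).$$

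Multiply by $g_k^+$ and sum by parts, using $|g_{k+1}^+-g_k^+|\le m_k$ and (12). With $\gamma_1=\nu^2\gamma$, we obtain

$$\sum_{i=j}^{k-1}g_i^+(1-q_i^2)\ge(\gamma_1-C\eta)(k-j)-C.\tag{22}$$

**Step 3: separation of the modes.** Let $\Phi_{k,j}^\pm=L_{k-1}M_{k-1}^\pm\cdots L_jM_j^\pm$, with $\Phi^\pm_{j,j}=I$. By (16), (18) and (22),

$$\|\Phi_{k,j}^+Z\|_{k,+}\le Ce^{-(\gamma_1/2-C\eta)(k-j)}\|Z\|_{j,+}.$$

For the slow mode,

$$M_i^-=\begin{pmatrix}1&(1+q_i)\nu\\0&1\end{pmatrix}+O(a^2).$$

After conjugation by the fixed matrix $\operatorname{diag}(\gamma_1/32,1)$, the inverse of $L_iM_i^-$ has spectral norm at most $\exp(\gamma_1/8+m_i+Ca^2)$. Hence $\|(\Phi_{k,j}^-)^{-1}\|_{\rm op}\le Ce^{(\gamma_1/8+C\eta)(k-j)}$. For small $\eta$, it follows that

$$\|\Phi_{k,j}^+Z(\Phi_{k,j}^-)^{-1}\|_{k,+}\le Ce^{-\gamma_1(k-j)/4}\|Z\|_{j,+}.\tag{23}$$

**Step 4: the loss of area.** Define

$$G_k=F_kS_k^{-1},\qquad G_k'=L_kM_k^+G_k(L_kM_k^-)^{-1},\qquad \Xi_1=G_1,\qquad \Xi_{k+1}=G_{k+1}-G_k'.$$

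We show by induction that $S_k$ is invertible and $\|\Xi_k\|_{k,+}\le5a$. This holds for $k=1$, since $G_1=\tan\delta_1\,I$. If it holds up to $k$, then

$$G_k'=\sum_{j=1}^k\Phi_{k+1,j}^+\,\Xi_j\,(\Phi_{k+1,j}^-)^{-1},$$

so $\|G_k'\|_{k+1,+}\le Ca\le1$ by (23). By (17) and (19), the matrix $\Omega_k:=\tan\tau_k\,G_k'$ satisfies $\|\Omega_k\|_{\rm op}\le Ca^2\le a$. Recursion (10) now reads

$$S_{k+1}=\cos\tau_k\,(I-\Omega_k)L_kM_k^-S_k,\qquad F_{k+1}=\cos\tau_k\,(\tan\tau_k\,I+G_k')L_kM_k^-S_k .$$

Thus $S_{k+1}$ is invertible, and

$$\Xi_{k+1}=(\tan\tau_k\,I+G_k'\Omega_k)(I-\Omega_k)^{-1}.$$

Its norm $\|\Xi_{k+1}\|_{k+1,+}$ is at most $2(\sqrt2\,a+a)\le5a$, which completes the induction.

Taking determinants in the formula for $S_{k+1}$ and using (11), we get

$$\frac{\det S_{k+1}}{\varrho_{k+1}}\ge(1-Ca^2)\frac{\det S_k}{\varrho_k}.$$

The quotient $\det S_k/\varrho_k$ is the determinant of the original, unscaled slow mode. By (9) and (11), for $k\le\eta a^{-2}$,

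$$p_kd_k\ge\tfrac8{15}a^2(1-Ca^2)^k\ge\tfrac8{15}(1-C\eta)a^2\ge\frac{a^2}8,$$

provided $\eta$ is small enough. ∎
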